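# THE ORDER OF CONNECTEDNESS ON RECTANGULAR RETINAS

Claude

*Autonomous unpublished manuscript*

**Introduction.** This paper determines how the difficulty of recognizing connectedness depends on the shape of the retina. Let $R$ be an array of cells with $w$ rows and $L$ columns. A *figure* is a set $X\subset R$ of black cells, and two cells are adjacent when they share an edge. Write $\psi_{\rm con}(X)$ for "$X$ is connected," counting the empty figure as connected.

Suppose first that there are only two rows. No figure can then enclose a hole, and Euler's formula gives

$$\psi_{\rm con}(X)\iff \#(\text{black cells})-\#(\text{adjacent black pairs})+\#(\text{black }2\times2\text{ blocks})<2 .$$

Each term counted here looks at no more than four cells. In general, the *order* (or threshold degree) of a predicate is the least degree of a real polynomial in the cell variables that is positive exactly when the predicate holds. Write $\operatorname{ord}(w,L)$ for the order of $\psi_{\rm con}$. We have just seen that $\operatorname{ord}(2,L)\le4$.

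Minsky and Papert [10] proved that connectedness has no finite order. Their bound is $\Omega(|R|^{1/3})$, and they announced $\Omega(|R|^{1/2})$, which is proved in [11]. We find the exact exponent of the order on every rectangle, except when the width is proportional to the logarithm of the length.

**MAIN THEOREM.** *Let $3\le w\le L$. Define $k$ by $w\in\{2k-1,2k\}$, and put*

$$\alpha_k=\frac{2^{k-1}-1}{2^k-1}.$$

*The following hold for large $L$.*

(a) *For each fixed $w$ there are constants $c,C>0$ with*

$$c\,L^{\alpha_k}\le\operatorname{ord}(w,L)\le L^{\alpha_k}(\log L)^C .$$

(b) *If $w\to\infty$ and $w/\log L\to0$, then $\operatorname{ord}(w,L)=|R|^{1/2+o(1)}$.*

(c) *For every $\gamma>0$ there is an $\epsilon>0$ such that $w\ge\gamma\log L$ implies $\operatorname{ord}(w,L)\ge|R|^{1/2+\epsilon}$.*

(d) *For every $\epsilon>0$ there is a $\gamma$ such that $w\ge\gamma\log L$ implies $\operatorname{ord}(w,L)\ge|R|^{1-\epsilon}$.*

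The exponents are therefore as follows.

| rows | 1, 2 | 3, 4 | 5, 6 | 7, 8 | $\cdots$ | unbounded, $o(\log L)$ | $\omega(\log L)$ |
|---|---|---|---|---|---|---|---|
| exponent | 0 | 1/3 | 3/7 | 7/15 | $\cdots$ | 1/2 | 1 |

**Relation to Earlier Work.**

(a) *The classical bounds.* The exponent $1/3$ is obtained in [10] on an array whose two sides both grow. Our theorem shows that three rows suffice for it and that five rows already give more. The exponent $1/2$ is exact in the range of (b) and is exceeded as soon as the width is logarithmic. We know of no published bound above $|R|^{1/2}$ for planar rectangles. The linear bound in [10] concerns a thin torus.

(b) *Narrow mazes.* Barrington, Lu, Miltersen and Skyum [3] showed that mazes of constant width capture the levels of the constant-depth circuit hierarchy. Polynomial reductions do not preserve the exponents we seek. Moreover, the isolated pieces that are harmless in a maze make a figure disconnected. The gadgets of §III have linear size and leave no such pieces.

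(c) *Formulas and circuits.* O'Donnell and Servedio [12] proved that formulas of size $n$ and depth $k$ have order at most $n^{\alpha_k}$, up to logarithms. We use their balancing of scales in §VI, although connectedness is not given to us as such a formula. Sherstov [13] proved the lower bound $n^{(k-1)/(2k-1)}$ for formulas of depth $k$. Larger bounds are known for polynomial-size circuits [14, 15], but a retina must pay for the size of the circuit as well as for its inputs. From [13] we take the idea of studying a numerator and a denominator of different degrees. The growth argument in §II is related to Beigel's [5].

(d) *Quantum algorithms.* Aaronson, Grier and Schaeffer [1] recognize each star-free language with $\sqrt n\,(\log n)^{O(1)}$ queries, and Lee and Santha [9] study the dependence on the underlying semigroup. Section V follows the recursion of [1], with the accounting of [7]. Ambainis et al. [2] give a quantum algorithm for paths in narrow grids, and nearly linear quantum lower bounds from logarithmic width onward. Quantum lower bounds do not imply lower bounds on order.

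## I. Conventions and two inequalities

(i) Replacing variables by constants or literals cannot raise the order. A predicate and its negation have the same order. In particular, $\operatorname{ord}(w,L)$ is nondecreasing in both arguments.

(ii) For measures on a Boolean cube, $\mu\equiv_d\nu$ means that every polynomial of degree less than $d$ has the same integral under both.

(iii) We use two forms of linear programming duality. A nonconstant predicate has order at least $d$ if and only if some distribution on its false inputs is $\equiv_d$ to some distribution on its true inputs. If a signed measure has nonnegative integral against every polynomial of degree less than $d$ that is nonnegative on the cube, then it is $\equiv_d$ to a nonnegative measure.

The first inequality is a variant of Špalek's [16].

**LEMMA 1.** *For $h\ge1$ there are numbers $\gamma_1,\dots,\gamma_{2h^2}$ with $\sum|\gamma_i|\le6$ such that $u(0)=\sum\gamma_i\,u(i)$ for every univariate polynomial $u$ of degree at most $h$.*

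PROOF. Interpolate at $1$ and at $2i^2$ for $1\le i\le h$. The coefficient of $u(1)$ is $\prod_i(1-1/(2i^2))^{-1}<3$. The coefficient of $u(2i^2)$ has absolute value

$$\frac1{2i^2-1}\cdot\frac{2\,(h!)^2}{(h-i)!\,(h+i)!}\le\frac2{2i^2-1},$$

and these bounds sum to less than 3. Q.E.D.

**LEMMA 2.** *There is a $\delta_0>0$ with the following property. Give $\Omega^t$ a product distribution in which every letter has probability at least $1/512$. If $Q$ is a sum of functions that each depend on at most $\delta_0t$ coordinates, then*

$$\max|Q|\le e^{t/500}\,\mathbf E|Q|.$$

PROOF. Expand $Q$ in a product orthonormal basis whose factors include the constant function. The Cauchy–Schwarz inequality gives $\max Q^2\le B\,\mathbf EQ^2$, where

$$B=\sum_{i\le\delta_0t}\binom ti512^i\le(512e/\delta_0)^{\delta_0t}.$$

Now use $\mathbf EQ^2\le\max|Q|\cdot\mathbf E|Q|$, and take $\delta_0$ small. Q.E.D.

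## II. A hierarchy of predicates

Let $0<r\le D$. Call a predicate $f$ *$(r,D)$-hard* if there are distributions $\beta_0$ on its false inputs and $\beta_*,\beta_1$ on its true inputs such that

$$\beta_*\equiv_r\beta_0,\qquad \beta_*\equiv_D\tfrac1{16}\beta_0+\tfrac{15}{16}\beta_1 .\tag{1}$$

It follows that $\beta_1\equiv_r\beta_0$, and that $f$ has order at least $r$.

EXAMPLE. The OR of $2h^2$ variables is $(1,h)$-hard. Let $\sigma_i$ be uniform on the inputs with $i$ ones. The mean of a polynomial under $\sigma_i$ is a polynomial in $i$ of no greater degree, so Lemma 1 gives $\sigma_0\equiv_h\sum\gamma_i\sigma_i$. Move the negative terms to the left. Add a multiple of $\sigma_1$ to both sides until each has mass 16, and divide by 16.

For disjoint groups of variables $x_i,y_i$, define

$$G_t(f)=\bigvee_{i=1}^t\bigl(f(x_i)\wedge\neg f(y_i)\bigr).$$

**THE AMPLIFICATION THEOREM.** *There are absolute constants $\delta>0$ and $t_0$ such that, if $f$ is $(r,D)$-hard, $t\ge t_0$ and $tr\le D$, then $G_{2t}(f)$ is $(\delta tr,\ \delta\sqrt t\,D)$-hard.*

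PROOF. Take $\delta=\min(\delta_0,1/40)$ and $t_0$ large. Put $G=G_t(f)$, $r'=\delta tr$ and $D'=\delta\sqrt tD$.

A *state* is a list $\omega$ of $t$ pairs $(a_i,b_i)\in\{0,*,1\}^2$. It specifies that $x_i$ is drawn from $\beta_{a_i}$ and $y_i$ from $\beta_{b_i}$, all independently. The state determines the value of $G$, which is true exactly when some pair has $a_i\ne0$ and $b_i=0$. Accordingly we speak of true and false states. To *resolve* a coordinate $*$ is to replace it by 0 with probability $1/16$ and by 1 otherwise.

For a polynomial $p$, let $P(\omega)$ be its mean in state $\omega$. The mean of a monomial is a product of $2t$ factors, one for each coordinate. By (1), a factor of degree less than $r$ is constant. A factor $g$ of degree less than $D$ is *affine*, meaning that

$$g(*)=\tfrac1{16}g(0)+\tfrac{15}{16}g(1).$$

This has two consequences.

(A) If $\deg q<r'$, its mean $Q$ is a sum of functions of at most $\delta t$ coordinates. Since $r'\le D$, resolving coordinates does not change the expected value of $Q$.

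(B) If $\deg p<D'$, its mean $P$ is a sum of products, each with at most $h=\lfloor\delta\sqrt t\rfloor$ factors that are not affine.

*Step 1. The order of $G$ is at least $r'$.* Suppose that $q$ represents $G$ and has smaller degree. Fix every $a_i=*$. The state with every $b_i=*$ is false, so on resolving the $b_i$ we get $\mathbf EQ\le0$. But $Q>0$ at every outcome except the one with all $b_i=1$. Hence

$$\mathbf E|Q|\le2(15/16)^t\max|Q|,$$

the maximum being over the outcomes. This contradicts Lemma 2.

We therefore have distributions $\kappa_0\equiv_{r'}\kappa_1$ on the false and true inputs of $G$, respectively.

*Step 2. There are no polynomials $p,q$, nonnegative on the cube, with $\deg p<D'$ and $\deg q<r'$, such that*

$$p>4q\ \text{ where $G$ is false},\qquad q>4p\ \text{ where $G$ is true}.\tag{2}$$

Suppose there are. The means $P,Q$ satisfy the same inequalities on states. Let $M>0$ be the maximum of $Q$ over all states. By (A), it is attained at a state without any $*$.

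First we find a starting state. Choose each pair independently to be $(0,0)$ or $(*,*)$, with equal probabilities. After resolution, every element of $\{0,1\}^2$ has probability at least $1/512$. So (A) and Lemma 2 give $\mathbf EQ\ge e^{-t/500}M$. The probability that one of the two kinds of pair occurs fewer than $t/4$ times is at most $2e^{-t/8}$. Hence there is a state $\omega_0$ with at least $t/4$ pairs of each kind and $Q(\omega_0)\ge\frac12e^{-t/500}M$. This state is false, so also

$$P(\omega_0)\ge\tfrac12e^{-t/500}M .$$

Next we force $P$ to grow. Let $\omega$ be any false state with at least $t/8$ pairs $(*,*)$. Select $2h^2$ disjoint groups of 80 such pairs, which is possible since $160h^2\le t/8$. For a set $S$ of groups, let $F(S)$ be the expected value of $P$ after the $b$-coordinates in these groups are resolved.

By (B), $F$ has degree at most $h$ in the indicator vector of $S$. Its average over $|S|=i$ is thus a polynomial in $i$ of degree at most $h$, with value $P(\omega)$ at 0. By Lemma 1, some nonempty $S$ has $F(S)\ge P(\omega)/6$.

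Put $j=80|S|$, and let $\omega'$ be the outcome in which all $j$ resolved coordinates equal 1. The state $\omega'$ is false, and all the other outcomes are true. By (2) and (A),

$$\frac{P(\omega)}6\le F(S)\le\Bigl(\frac{15}{16}\Bigr)^{j}P(\omega')+\frac{Q(\omega)}4\le\Bigl(\frac{15}{16}\Bigr)^{j}P(\omega')+\frac{P(\omega)}{16}.$$

Since $(16/15)^{40}>12$ and $j\ge80$, it follows that $P(\omega')\ge(16/15)^{j/2}P(\omega)$.

Start at $\omega_0$ and repeat this operation until fewer than $t/8$ pairs $(*,*)$ remain. We reach a false state $\omega_1$ with

$$P(\omega_1)\ge\tfrac12(16/15)^{t/16}e^{-t/500}M\ge\tfrac12e^{t/500}M.\tag{3}$$

Finally we use the pairs $(0,0)$, which have not been touched. Choose $h+1$ of them. In each of their $a$-coordinates apply to $P$ the operation

$$g\mapsto\tfrac1{16}g(0)+\tfrac{15}{16}g(1)-g(*).$$

By (B), the result is zero. One term of the result is $16^{-(h+1)}P(\omega_1)$. Every other term is evaluated at a true state, where $0\le P\le M$. The absolute values of the coefficients sum to $2^{h+1}$. Therefore $P(\omega_1)\le32^{h+1}M$. As $h\le\sqrt t$, this contradicts (3) for large $t$.

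*Step 3. Construction of the distributions.* The pairs $(p,q)$ of nonnegative polynomials with the degrees allowed in Step 2, normalized by $\sum_x(p(x)+q(x))=1$, form a compact convex set. Give a false input the payoff $p-4q$ and a true input the payoff $q-4p$. By Step 2 and the minimax theorem, some distribution on inputs has nonpositive expected payoff against every pair.

Let $\lambda_0,\lambda_1$ be its false and true parts. For all the allowed $p$ and $q$,

$$\int p\,d\lambda_0\le4\int p\,d\lambda_1,\qquad\int q\,d\lambda_1\le4\int q\,d\lambda_0 .$$

Taking constants shows that neither part vanishes. By the first inequality and duality,

$$4\lambda_1\equiv_{D'}\zeta_0+\zeta_1,$$

where $\zeta_0\ge\lambda_0$ is supported on false inputs and $\zeta_1\ge0$ on true inputs. The second inequality remains valid with $\zeta_0$ in place of $\lambda_0$. Hence

$$\zeta_0\equiv_{r'}\tfrac14\lambda_1+\nu$$

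for some measure $\nu\ge0$. Scale these measures together so that $\zeta_0$ has mass one.

The predicate $G_{2t}(f)$ is the OR of two disjoint copies of $G$. For it, define

$$\beta_0'=\zeta_0\otimes\kappa_0,\qquad\beta_*'=\tfrac14\lambda_1\otimes\kappa_0+\nu\otimes\kappa_1 .$$

These are distributions on false and true inputs, respectively, and $\beta_*'\equiv_{r'}\beta_0'$. Moreover,

$$\beta_*'\equiv_{D'}\tfrac1{16}\beta_0'+\Bigl(\tfrac1{16}\zeta_1\otimes\kappa_0+\nu\otimes\kappa_1\Bigr).$$

The measure in parentheses is nonnegative, has mass $15/16$, and is supported on true inputs. This is (1). Q.E.D.

**COROLLARY.** *Fix $k\ge2$, let $m$ be large, and put $t_j=m^{2^{k-1-j}}$ for $1\le j<k$. Let $f_1$ be the OR of $2t_1^2$ variables, and let $f_{j+1}=G_{2t_j}(f_j)$. Then $f_k$ has $O(m^{2^k-1})$ variables and order $\Omega(m^{2^{k-1}-1})$.*

PROOF. Start with $(r_1,D_1)=(1,t_1)$. If $D_j/r_j=t_j$, the theorem applies and gives $D_{j+1}/r_{j+1}=\sqrt{t_j}$, which is the next value of $t$. Thus $r_k=\delta^{k-1}\prod t_j$, and $\prod t_j=m^{2^{k-1}-1}$. The number of variables is $2t_1^2\prod(4t_j)$. Q.E.D.

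## III. The lower bound for fixed width

*Wiring Diagrams.* A *diagram* is a sequence of steps applied to a vertical stack of wires running from left to right. A step does one of four things:

- it opens a new wire anywhere in the stack;
- it closes a wire;
- it bridges two neighboring wires, either always or when a given literal is true;
- it breaks a wire when a given literal is true.

The *width* of a diagram is the largest number of wires present at once.

A diagram of width $k$ with $n$ steps can be drawn on $2k-1$ rows and $O(kn)$ columns, with every cell a constant or a literal. Run the $i$th wire along row $2i-1$. A bridge is a single cell between two wires, and a break is a single cell on a wire. Flank each by columns containing only the wires. When a wire is opened or closed, move the wires below it by two rows, one at a time and two columns apart. For every assignment, the figure and the diagram have the same components.

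*Gadgets.* A *gadget* is a diagram with designated entering and leaving wires such that, for every assignment, each component contains an end of one of these wires. Thus a gadget leaves no isolated piece. We need three kinds.

- JOIN$(f)$ acts on an upper wire $U$ and a lower wire $W$. Both pass through, and they are connected to each other exactly when $f$ is true.
- SWITCH$(f)$ also acts on $U$ and $W$. If $f$ is false, both pass through separately. If $f$ is true, the left end of $W$ is connected to both ends of $U$, and the right end of $W$ is separate from the other three ends.
- CUT$(f)$ acts on one wire. Its two ends are connected exactly when $f$ is false.

JOIN$(f)$ followed by CUT$(f)$ on the lower wire is a SWITCH$(f)$. Placing JOINs one after another gives a JOIN for the OR of their predicates. The same holds for SWITCHes, because a piece of $W$ between two active switches is attached to $U$ by the second. For a single variable, a bridge and a break give a JOIN and a SWITCH of width 2.

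**LEMMA 3.** *Suppose that $f$ has a JOIN and a SWITCH of width at most $j$, and let $g=f(x)\wedge\neg f(y)$. Then $g$ has a CUT of width at most $j$, and a JOIN and a SWITCH of width at most $j+1$. Each uses at most four gadgets for $f$ and a bounded number of other steps.*

PROOF. For CUT$(g)$ on $W$, open a wire $V$ just above $W$ and bridge the two. Apply SWITCH$(f(x))$ and then JOIN$(f(y))$ to $(V,W)$, and close $V$. The wire $V$ is always attached to the left end of $W$. The right end is separated from it exactly when the switch is active and the join is not.

For JOIN$(g)$ on $(U,W)$, open $V$ between them. Apply JOIN$(f(x))$ and then SWITCH$(f(y))$ to $(U,V)$. Then bridge $V$ to $W$, and close $V$. If $f(y)$ is false, all of $V$ is attached to $W$, and it meets $U$ exactly when $f(x)$ is true. If $f(y)$ is true, the left part of $V$ is attached only to $U$ and the right part only to $W$.

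Neither construction leaves an isolated piece. Together they give SWITCH$(g)$. Q.E.D.

PROOF OF THE LOWER BOUNDS IN (a) AND (b). By induction, $f_j$ has a JOIN and a SWITCH of width $j+1$. For fixed $j$, their number of steps is linear in the number of variables.

On a single wire, place one CUT for each term of the outermost OR of $f_k$. This diagram has width $k$, and it is connected exactly when $f_k$ is false. It fits on $2k-1$ rows and $O(m^{2^k-1})$ columns. The Corollary now gives $\operatorname{ord}(2k-1,L)=\Omega(L^{\alpha_k})$.

If $w\to\infty$, this bound is eventually available for every fixed $k$, and $\alpha_k\to1/2$. In the range of (b) we also have $|R|=L^{1+o(1)}$. Q.E.D.

## IV. Retinas of at least logarithmic width

The toroidal construction in [10] computes parity by permuting wires. Here we rotate four wires about a point of the plane and iterate the construction.

**LEMMA 4.** *Fix $m\ge2$. The parity of $m^j$ variables and its negation have JOINs of width $O(j)$ with $O((8m)^j)$ steps.*

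PROOF. Suppose we have JOINs for $g_1,\dots,g_m$ and for their negations. Between $U$ and $W$, build the stack

$$u_m,\dots,u_1,\ y_0,y_1,y_2,y_3,\ v_1,\dots,v_m$$

from the outside inward. Bridge each pair $u_i,v_i$ while its two wires are still neighbors. Bridge $y_0$ and $y_2$ before opening $y_1$.

Now perform rounds $i=1,\dots,m$. In round $i$, put $z_0=u_i$ and $z_4=v_i$, and open $z_1,z_2,z_3$ to obtain

$$z_0,\ y_0,\ z_1,\ y_1,\ z_2,\ y_2,\ z_3,\ y_3,\ z_4 .$$

For $a=0,\dots,3$, apply JOIN$(\neg g_i)$ to $(z_a,y_a)$ and JOIN$(g_i)$ to $(y_a,z_{a+1})$. Close $z_4$ and the four $y$'s, and rename $z_0,\dots,z_3$ as $y_0,\dots,y_3$.

Since $z_0$ and $z_4$ are connected, the round advances each wire by $g_i$ places modulo 4. So after the last round the only connected pair among the $y$'s is $\{y_0,y_2\}$ if $\sum g_i$ is even, and $\{y_1,y_3\}$ if it is odd. Every closed wire is attached to some $y_a$.

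Finally, bridge $U,y_0,y_1,y_2$ together, bridge $y_3$ to $W$, and close the $y$'s. This is a JOIN for the parity of the $g_i$. Negating $g_1$ gives one for its negation. We have used $8m$ smaller JOINs and $O(m)$ other steps, and have added at most $2m+7$ to the width. Induct on $j$. Q.E.D.

PROOF OF (d). Choose $m$ with $\log m/\log(8m)>1-\epsilon/2$. For $j\le\log_2|R|$, the JOIN of Lemma 4 can be drawn on $w_0=O(\log L)$ rows and $O(w_0(8m)^j)$ columns. The figure is connected exactly when the parity is odd. Choose $\gamma$ so that $w\ge w_0$.

As in [2], fold this band back and forth through $R$, separating successive lanes by a white row. At a turn, continue its rows along nested U-shaped paths, and give every cell on a path the value of the last cell of its row. For connectedness this is the same as repeating a column. The folded band has $\Omega(|R|/w_0)$ usable columns, so we can take

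$$(8m)^j=\Omega(|R|/\log^2L).$$

Parity on $m^j$ variables has order $m^j$ [10], which exceeds $|R|^{1-\epsilon}$ for large $L$. Q.E.D.

PROOF OF (c). By (d), we may assume $w\le\log^2L$, so that $|R|=L^{1+o(1)}$. Take $m=64$, and choose $j$ so that $s=512^j=\Theta(L^\tau)$. Here $\tau\in(0,1/2)$ is a constant so small that the gadgets of Lemma 4 occupy at most half of the rows. They compute parity on $s^{2/3}$ variables.

A CUT for parity is obtained by opening a new wire, applying the JOIN for the negation of parity, and closing the old wire. Thus parity also has a SWITCH. In the construction of §III we may therefore replace each variable of $f_k$ by such a parity. For fixed $k$ there is room for $\Omega(L/(s\log L))$ of them.

This replacement multiplies the order by at least $s^{2/3}$. Indeed, average a representing polynomial over the even or the odd assignments in each group. These two distributions agree on every monomial that omits a variable of the group. The resulting lower bound has exponent

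$$(1-\tau)\alpha_k+\tfrac23\tau-o(1).$$

As $k\to\infty$, the constant here tends to $1/2+\tau/6$. Fix $k$ large enough. Q.E.D.

## V. An upper bound for all narrow retinas

*A Reduction.* For an interval $I$ of columns, let $X_I$ be the part of the figure in $I$. Let $\psi_I$ say that $X_I$ is connected and meets both end columns. It suffices to bound the order of these predicates.

To see this, let $p_{a,b}$ represent $\psi_{[a,b]}$ and have no zeros on the cube. Let $n_a$ count the black cells in column $a$. For large $\Lambda$ and small $\eta>0$, the polynomial

$$\eta+\sum_{a\le b}\Lambda^{b-a}\,n_an_b\,p_{a,b}$$

represents $\psi_{\rm con}$, since the term of the two extreme occupied columns dominates. The degree has increased by two.

By repeating the last column, we may suppose that the interval has length $L$ and that $L$ is a power of two. The intervals obtained from it by repeated halving will be called *nodes*.

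*Crossing Components.* A component of $X_I$ is *crossing* if it meets both end columns, and *enclosed* if it meets neither. The *score* $\rho(I)$ is 0 if there is an enclosed component, and otherwise is the number of crossing components.

The *left face* of $I$ consists of the black cells of its first column, partitioned by the components of $X_I$, with the crossing classes marked. The *right face* is defined likewise. The *summary* of $I$ is the partition by components of the black cells of both end columns together.

**LEMMA 5.** *Let $IJ$ be the union of consecutive intervals $I,J$. The following statements and their mirror images hold.*

1. *$\rho(I)\le k$, and enlarging an interval cannot increase its score.*
2. *If $\rho(I)\ge1$, the two faces of $I$ determine its summary.*
3. *If $\rho(I),\rho(J)\ge1$, the right face of $I$ and the left face of $J$ determine $\rho(IJ)$.*
4. *The summary of $I$ and the left face of $J$ determine the left face of $IJ$.*
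5. *If $\rho(IJ)=\rho(I)\ge1$, then $IJ$ and $I$ have the same left face.*

PROOF. A column contains at most $k$ runs of black cells. An enclosed component stays enclosed when the interval is enlarged. Each crossing component of the larger interval contains one of the smaller. This proves 1.

Disjoint paths across a rectangle keep their vertical order. So the marked classes on the two sides, ordered by their top cells, must be paired in order. This proves 2.

For 3 and 4, merge classes across the boundary between $I$ and $J$. A merged class is crossing if it has marks from both sides, and enclosed if it has no mark.

In 5, equality means that the crossing components of $I$ lie in distinct crossing components of $IJ$. The other components that meet the first column do not reach $J$. Q.E.D.

If $\rho(I)=0$, then $\psi_I$ is false. Otherwise $\psi_I$ can be read from the summary.

*Query Algorithms.* We use quantum algorithms only as a source of polynomials. The probability of each outcome of an algorithm with $q$ queries is a polynomial of degree at most $2q$ [4].

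For a function $f$ on a cube, with any finite range, consider systems of vectors satisfying

$$\sum_{i:\,x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle=\begin{cases}1&f(x)\ne f(y),\\0&f(x)=f(y).\end{cases}$$

Let $A(f)$ be the least possible value of $\max_x\max\{\sum_i\|u_{x,i}\|^2,\sum_i\|v_{x,i}\|^2\}$. By [8], $f$ can be computed with error $1/3$ in $O(A(f))$ queries, with an absolute constant. A single variable has $A=1$. We need three standard rules (compare [7]).

(R1) The pair $(f(x),g_{f(x)}(x))$ has cost at most $A(f)+\max_zA(g_z)$. Append the vectors for the various $g_z$ in mutually orthogonal spaces.

(R2) $A(\phi\circ f)\le2A(f)$. Tensor $u_{x,i}$ with $(1,e_z)$ and $v_{x,i}$ with $(1,-e_z)$, where $z=\phi(f(x))$ and the $e_z$ are orthonormal.

(R3) For predicates, $A(\bigvee f_l)\le B:=(\sum A(f_l)^2)^{1/2}$. For a predicate it suffices to satisfy the equations with $x$ true and $y$ false, since an orthogonal copy handles the reverse pairs. For $x$, use the vectors of one true $f_l$, scaled by $\sqrt{B/A(f_l)}$. For $y$, use the direct sum over all $l$, with the reciprocal scalings.

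For $0\le j\le k$, let $T_j(I)$ be the summary of $I$ if $\rho(I)>k-j$, and the symbol $\bot$ otherwise.

**THEOREM.** *On an interval of length $2^h$,*

$$A(T_j)\le48^j\,w\,\Bigl(2^h\binom{h+j}{j}\Bigr)^{1/2}.\tag{4}$$

PROOF. Write $a_j(h)$ for the left side. Since $T_0$ is constant, $a_0=0$. Let $j\ge1$.

Suppose $\rho(I)>k-j$. We find the left face of $I$ by a descent. If $I$ is a single column, read it. Otherwise split it into halves $I_0I_1$ and compute $T_{j-1}(I_0)$.

- If the answer is $\bot$, then $\rho(I_0)=\rho(I)=k-j+1$. Continue with $I_0$, by Lemma 5(5).
- Otherwise keep the summary of $I_0$ and continue with $I_1$, by Lemma 5(4).

The descent can be run on any input. By (R1), its whole transcript has cost at most

$$b(h)=w+\sum_{i<h}a_{j-1}(i).$$

The right face is found symmetrically.

For each node $V$ we now define a *test* for the condition $\rho(V)\le k-j$. A single column is read directly. For $V=V_0V_1$, find the two inner faces and apply Lemma 5(3). The test is correct whenever both halves have score greater than $k-j$.

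Consequently,

$$\rho(I)\le k-j\iff\text{some node in $I$ has a positive test}.\tag{5}$$

Indeed, if the left side fails, then all the tests are correct. If it holds, the test of a minimal node of score at most $k-j$ is correct and positive.

By (R1) and (R2), a test on a node of length $2^i$ costs at most $4b(i)$. Combine the tests by (R3), find both faces of $I$, and apply Lemma 5(2) and (R2). This gives

$$a_j(h)\le12\Bigl(\sum_{i\le h}2^{h-i}b(i)^2\Bigr)^{1/2}.$$

The induction hypothesis and a geometric sum give

$$b(i)\le4\cdot48^{j-1}w\Bigl(2^i\binom{i+j-1}{j-1}\Bigr)^{1/2}.$$

Since $\sum_{i\le h}\binom{i+j-1}{j-1}=\binom{h+j}j$, we obtain (4). Q.E.D.

PROOF OF THE UPPER BOUND IN (b). If $w=o(\log L)$, the right side of (4) with $j=k$ is $L^{1/2+o(1)}$. The value of $T_k$ determines $\psi_I$. The acceptance probability of the resulting algorithm, minus $1/2$, is a representing polynomial. Q.E.D.

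## VI. The upper bound for fixed width

From now on $w$ is fixed, and $\tilde O$ hides powers of $\log L$. By (4) and repetition, $T_k$ on an interval of length $\ell$ can be computed with $\tilde O(\sqrt\ell)$ queries. The error can be made at most any prescribed inverse power of $L$, and all algorithms below are amplified in this way.

Choose powers of two $1=\ell_0\le\ell_1\le\dots\le\ell_k=L$, with $\ell_i$ within a factor of two of $L^{(2^k-2^{k-i})/(2^k-1)}$. Then

$$(L/\ell_i)\sqrt{\ell_{i-1}}=O(L^{\alpha_k})\qquad(1\le i\le k).\tag{6}$$

Let $e_i(V)$ be 1 if $\rho(V)\le k-i$, and 0 otherwise. The *$j$-record* of a node $V$ is the list of all bits $e_i(V')$ for which $1\le i\le j$ and $V'\subset V$ is a node of length at least $\ell_i$.

**LEMMA 6.** *Let $1\le j\le k$ and $\rho(V)>k-j$. Given the $(j-1)$-record of $V$, its summary can be computed with $\tilde O(\sqrt{\ell_{j-1}})$ queries.*

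PROOF. If $j=1$, then $\rho(V)=k$. By Lemma 5(5), the faces of $V$ are those of its end columns.

For $j>1$, perform the descent of §V. When the current node has length at most $\ell_{j-1}$, finish by computing $T_k$ on it. Otherwise the record contains $e_{j-1}$ of its first half. If this bit is 1, descend into that half. If it is 0, compute the summary of that half by induction and descend into the other.

There are $O(\log L)$ steps. Treat the right face symmetrically and apply Lemma 5(2). Q.E.D.

Thus, given the $(j-1)$-record, each test in (5) takes $\tilde O(\sqrt{\ell_{j-1}})$ queries. We stop each algorithm at its query bound, even when the record supplied or the assumption on the score is false.

*Weightings.* To find the records cheaply we use the denominator-clearing method of [6]. An *$\epsilon$-weighting* for a function $f$ is a family of polynomials $W_z$, nonnegative on the cube, such that

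$$W_{f(X)}(X)>0,\qquad\sum_{z\ne f(X)}W_z(X)\le\epsilon\,W_{f(X)}(X).$$

The outcome probabilities of an algorithm with small error form a weighting. Weightings combine in two ways, and in both the degrees add.

(W1) The products of $n$ $\epsilon$-weightings form a weighting for the $n$-tuple of their values, with error $(1+\epsilon)^n-1$.

(W2) Let $W_z$ be an $\epsilon$-weighting for $f$. Let $U_{z,y}$ be nonnegative polynomials with $\sum_yU_{z,y}\le M$ for all $z$ and $X$. Suppose that, when $z=f(X)$, they satisfy the conditions of an $\epsilon'$-weighting for $g$, with correct weight at least $\theta$. Then the products $W_zU_{z,y}$ form an $(\epsilon'+\epsilon M/\theta)$-weighting for $(f,g)$.

**LEMMA 7.** *Let $0\le j\le k$, and let $\epsilon$ be any fixed inverse power of $L$. The $j$-record of a node $V$ of length $\ell_j$ has an $\epsilon$-weighting of degree $\tilde O(d_j)$, where*

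$$d_j=\sum_{i=1}^j(\ell_j/\ell_i)\sqrt{\ell_{i-1}} .$$

PROOF. The 0-record is empty. For $j\ge1$ we proceed in three stages.

First, apply the induction hypothesis and (W1) to the subnodes of $V$ of length $\ell_{j-1}$. This gives their $(j-1)$-records with degree $(\ell_j/\ell_{j-1})\,\tilde O(d_{j-1})$.

Second, if $j\ge2$, complete these to the $(j-1)$-record of $V$ by an ordinary query algorithm. Treat the longer nodes in order of increasing length. For $i<j$, the bit $e_i$ of a node is 1 if it is 1 on either half. Otherwise one test decides it, with $\tilde O(\sqrt{\ell_{i-1}})$ queries by Lemma 6. There are fewer than $\ell_j/\ell_{j-1}$ such nodes, and $\sqrt{\ell_{j-2}}\le d_{j-1}$. So this stage costs no more than the first, up to logarithms. It is attached by (W2), with $M=1$ and $\theta=1/2$.

Third, we need the single remaining bit $e_j(V)$. For a proposed $(j-1)$-record, let $\pi_{V'}$ be the probability that the test in (5) on the subnode $V'$ is positive. Amplify the tests to error $\epsilon^2/(16L)$. These polynomials have degree $\tilde O(\sqrt{\ell_{j-1}})$, and there are fewer than $2L$ of them. Put

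$$U_0=\epsilon/4,\qquad U_1=\sum_{V'}\pi_{V'} .$$

Suppose the proposed record is correct. By (5), $U_1\ge1/2$ if $e_j(V)=1$, and $U_1\le\epsilon^2/8$ if $e_j(V)=0$. So we have an $(\epsilon/2)$-weighting whose correct weight is at least $\epsilon/4$. For every proposed record, $U_0+U_1\le2L+1$.

By (W2), it is enough that the first two stages have error at most $\epsilon^2/(16L+8)$, which is again an inverse power of $L$ up to a constant. Finally, $d_j=(\ell_j/\ell_{j-1})\,d_{j-1}+\sqrt{\ell_{j-1}}$. Q.E.D.

PROOF OF THE UPPER BOUND IN (a). Apply Lemma 7 with $j=k$ to the whole interval $I$. By (6), the degree is $\tilde O(L^{\alpha_k})$. If the record says that $\rho(I)=0$, reject. Otherwise compute the summary by Lemma 6 and decide $\psi_I$ from it, at a further cost of $\tilde O(\sqrt{\ell_{k-1}})=\tilde O(L^{\alpha_k})$.

By (W2), we obtain a weighting of error less than 1 for the record together with the answer. The total weight of the accepting outcomes, minus that of the rejecting outcomes, represents $\psi_I$ and has no zeros. The reduction of §V completes the proof of the Main Theorem. Q.E.D.

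REMARK. We have not determined the exponent when $w$ is proportional to $\log L$. Parts (c) and (d) show only that it exceeds $1/2$ there, and that it approaches 1 as the constant of proportionality grows. The power of the logarithm in (a) and the $o(1)$ terms in the other ranges also remain undetermined.

## BIBLIOGRAPHY

1. S. Aaronson, D. Grier and L. Schaeffer, *A quantum query complexity trichotomy for regular languages*, Proc. FOCS, 2019.
2. A. Ambainis et al., *Quantum lower and upper bounds for 2D-grid and Dyck language*, Proc. MFCS, 2020; arXiv:2007.03402.
3. D. A. M. Barrington, C.-J. Lu, P. B. Miltersen and S. Skyum, *Searching constant width mazes captures the AC⁰ hierarchy*, Proc. STACS, 1998.
4. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM **48** (2001).
5. R. Beigel, *Perceptrons, PP, and the polynomial hierarchy*, Comput. Complexity **4** (1994).
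6. R. Beigel, N. Reingold and D. Spielman, *PP is closed under intersection*, J. Comput. System Sci. **50** (1995).
7. A. M. Childs, R. Kothari, M. Kovacs-Deak, A. Sundaram and D. Wang, *Quantum divide and conquer*, arXiv:2210.06419.
8. T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy, *Quantum query complexity of state conversion*, Proc. FOCS, 2011.
9. T. Lee and M. Santha, *The quantum query complexity of the semigroup product problem*, arXiv:2609.39974.
10. M. Minsky and S. Papert, *Linearly unrecognizable patterns*, Proc. Sympos. Appl. Math. **19** (1967).
11. M. Minsky and S. Papert, *Perceptrons*, M.I.T. Press, Cambridge, Mass., 1969.
12. R. O'Donnell and R. A. Servedio, *New degree bounds for polynomial threshold functions*, Combinatorica **30** (2010).
13. A. A. Sherstov, *Breaking the Minsky–Papert barrier for constant-depth circuits*, Proc. STOC, 2014.
14. A. A. Sherstov, *The power of asymmetry in constant-depth circuits*, Proc. FOCS, 2015.
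15. A. A. Sherstov and P. Wu, *Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰*, arXiv:1901.00988.
16. R. Špalek, *A dual polynomial for OR*, arXiv:0803.4516.
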